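# Near-Collisions of Eigenvalues under Real and Complex Gaussian Perturbations, and Inverse-Square Gap Integrals of Dyson Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the eigenvalues of $M+B(t)$, where $M$ is an arbitrary $d\times d$ real symmetric or complex Hermitian matrix and $B$ is a matrix Brownian motion, and ask how close they come to each other during a fixed time interval. We determine the joint limit law of the closest approaches of the $d-1$ gaps, uniformly in $M$. When $\|M\|_2=O(\sqrt d)$, the smallest gap along the path is of order $d^{-5/2}$ for complex noise, but is $e^{-\Theta(d^2)}$ for real noise. In the real case the scale of the exponent is the increase in free entropy. We also study the time integral of the inverse squared gaps, which governs Mangoubi and Vishnoi's analysis of private low-rank approximation. It is $O(d^2)$ for complex noise. For real noise we show that it is typically of order $d^4$ and has a $\frac12$-stable limit. The main step is a law of large numbers in time for the force compressing a single gap, which needs no assumption on $M$.

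## 1 Introduction

Let $M$ be a $d\times d$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix. Let $B(t)$ be a standard Brownian motion on the space of such matrices, with respect to the Frobenius inner product. The eigenvalues $\gamma_1(t)\ge\dots\ge\gamma_d(t)$ of
$$\Phi(t):=M+B(t)$$
form a Dyson Brownian motion. For a suitable $T$, the matrix $\Phi(T)$ is the output of the Gaussian mechanism used in differentially private low-rank approximation [DTTZ].

Mangoubi and Vishnoi [MV] bound the error of this mechanism by following the whole path $\Phi(t)$. For rank $k$, their argument requires a bound on the time integral of $\sum_{i\le k}\big(\sum_{j\ne i}(\gamma_i-\gamma_j)^{-1}\big)^2$. For $k=d$ this integral equals
$$J:=\int_{t_0}^T\sum_{i\ne j}\frac{dt}{(\gamma_i(t)-\gamma_j(t))^2}.$$
Its mean is infinite for real noise, and for that reason they use complex noise. They also need the gaps to stay above an inverse polynomial in $d$ at all times in $[t_0,T]$.

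At a single time, the two kinds of noise differ only mildly. For $M=0$ the smallest gap is of order $d^{-5/6}$ in the complex case [Vi, BB] and $d^{-1}$ in the real case [FTW]. In neither case do the eigenvalues ever collide [RS]. One might therefore expect that the infinite mean comes from rare paths, and that a typical real path resembles a complex one. This leads to the following question: *how close do the eigenvalues come along a typical path, and how large is $J$ on such a path?*

**Our contributions.** We show that the two kinds of paths are exponentially far apart. Let $\underline g$ be the smallest gap that occurs during $[t_0,T]$, and let $\mathsf E$ and $\mathsf Z$ be standard exponential and standard normal variables. For $M=0$, our results give
$$\text{real noise:}\qquad \frac{\log(1/\underline g)}{d^2}\Rightarrow\frac{\log(T/t_0)}{4\,\mathsf E},\qquad \frac{J}{d^4}\Rightarrow\frac{\log^2(T/t_0)}{16\,\mathsf Z^2};$$
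$$\text{complex noise:}\qquad d^{5/2}\,\underline g\Rightarrow\frac{45\pi^2}{64}\cdot\frac{\mathsf E}{t_0^{-1/2}-T^{-1/2}},\qquad \mathbb EJ=O(d^2).$$

These limits follow from a description of the individual gaps that holds for every $M$. Each gap has a deterministic rate, which determines the law of its closest approach (Theorem 2.1). For real noise it also determines the law of its inverse-square integral (Theorem 2.2). Different gaps, including adjacent ones, are asymptotically independent. We compute the rates in Theorem 2.3. As a further consequence, we obtain a Cauchy law for the winding of real eigenvectors (Corollary 2.5).

## 2 Main results

Fix $0<t_0<T$ and $K>0$. The constants $C,c>0$ may depend on these, but not on $d$, $M$ or any index. All limits are as $d\to\infty$. Write $\gamma_{ij}:=\gamma_i-\gamma_j$ and $g_k:=\gamma_{k,k+1}$, and set
$$\underline g_k:=\min_{t_0\le t\le T}g_k(t),\qquad I_k:=\int_{t_0}^T\frac{dt}{g_k(t)^2},\qquad N:=d^{(\beta+1)/2}.$$
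The *pressure* on the $k$'th gap and the *rate* of that gap are
$$R_k:=\frac\beta2\,g_k^{1-\beta}\sum_{l\ne k,k+1}\frac1{\gamma_{kl}\,\gamma_{k+1,l}},\qquad \lambda_k:=\int_{t_0}^T\mathbb ER_k(t)\,dt. \tag{1}$$
Every term of the sum is positive. The total rate is $\lambda:=\sum_k\lambda_k$.

### 2.1 Closest approach of the eigenvalues

Let $\kappa_1(r):=1/\log(1/r)$, with $\kappa_1(0):=0$, and let $\kappa_2(r):=r$.

**Theorem 2.1 (Joint law of the closest approaches).** *Uniformly over all $M$ and all $r_1,\dots,r_{d-1}\in[0,1)$ with $\sum_k\kappa_\beta(r_k)\le K/N$,*
$$\mathbb P\big(\underline g_k>r_k\text{ for all }k\big)=\exp\Big(-\sum_k\lambda_k\,\kappa_\beta(r_k)\Big)+o(1).$$

The proof is in Section 5. The theorem is informative for gaps whose rate is of order $N$, such as the bulk gaps when $M=0$. For any fixed number of such gaps, the variables $\lambda_k\kappa_\beta(\underline g_k)$ converge to independent exponentials. Thus a single bulk gap, whose usual size is $d^{-1/2}$, falls to order $d^{-3/2}$ under complex noise and to $e^{-\Theta(d)}$ under real noise. We do not obtain limit laws for gaps of smaller rate, such as those at a spectral edge.

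Earlier limit laws for the smallest gap concern one matrix [Vi, BB, FTW, Bo]. Work on whole paths has mainly asked whether collisions occur; see [RS] and, for infinite systems, [AS]. For complex noise, [MV, Lemma 9.2] states an inverse-polynomial lower bound, obtained from a union bound over a grid of times. We know of no earlier large-$d$ limit law for $\underline g$ or $\underline g_k$, even for $M=0$.

### 2.2 Inverse-square gap integrals under real noise

**Theorem 2.2 (Stable law for the gap integrals).** *Let $\beta=1$. Uniformly over all $M$ and all $\theta_1,\dots,\theta_{d-1}\ge0$ with $\sum_k\theta_k\le K/d$,*
$$\mathbb E\exp\Big(-\sum_k\theta_k^2I_k\Big)=\exp\Big(-\sum_k\lambda_k\theta_k\Big)+o(1).$$

Since $\mathbb Ee^{-\theta^2/(2\mathsf Z^2)}=e^{-\theta}$, the $I_k$ behave like independent variables $\lambda_k^2/(2\mathsf Z_k^2)$. The proof, in Section 5, also gives their joint law with the $\underline g_k$.

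### 2.3 The rates and their consequences

Define $x_k\in(-1,1)$ by $\frac2\pi\int_{x_k}^1\sqrt{1-x^2}\,dx=k/d$.

**Theorem 2.3 (Values of the rates).**

*(i) Each $\lambda_k$ is largest when $M=0$, and $\lambda_k\le CN$. If $\|M\|_2\le K\sqrt d$ and $d\ge3$, then $\lambda\ge c\,dN$.*

*(ii) For every $M$,*
$$\lambda=\sum_{j\ge i+2}\mathbb E\log\frac{\gamma_{ij}(T)}{\gamma_{ij}(t_0)}\quad(\beta=1),\qquad \lambda_k=\sum_{\substack{i\le k<j\\ j\ge i+2}}\mathbb E\Big[\frac1{\gamma_{ij}(t_0)}-\frac1{\gamma_{ij}(T)}\Big]\quad(\beta=2).$$

*(iii) Let $\beta=1$ and $\|M\|_2\le K\sqrt d$, and suppose that the spectral distribution of $M/\sqrt d$ converges to $\mu$. Let $\mu_t$ be the free convolution of $\mu$ with the semicircle law of variance $t/2$, and let $\mathcal E(\nu):=\iint\log|x-y|\,d\nu(x)\,d\nu(y)$. Then*
$$\lambda/d^2\to\tfrac12\big(\mathcal E(\mu_T)-\mathcal E(\mu_{t_0})\big).$$

*(iv) Let $M=0$, and let $k/d$ stay in a compact subset of $(0,1)$. Then*
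$$\lambda_k\sim\frac d3(1-x_k^2)\log\frac T{t_0}\quad(\beta=1),\qquad \lambda_k\sim\frac{2d^{3/2}}{3\pi}(1-x_k^2)^{3/2}\big(t_0^{-1/2}-T^{-1/2}\big)\quad(\beta=2).$$
*The total rates are $\lambda=\frac{(d-1)(d-2)}4\log\frac T{t_0}$ and $\lambda\sim\frac{64}{45\pi^2}d^{5/2}(t_0^{-1/2}-T^{-1/2})$, respectively.*

Up to an additive constant, $\mathcal E$ is Voiculescu's free entropy. The theorem and the next two corollaries are proved in Section 8.

**Corollary 2.4 (Real versus complex noise).** *Let $\|M\|_2\le K\sqrt d$ and $s>0$.*

- *If $\beta=1$, then $\lambda=\Theta(d^2)$, $\ \mathbb P(\underline g>e^{-\lambda/s})\to e^{-s}$, and $J/\lambda^2\Rightarrow\mathsf Z^{-2}$.*
- *If $\beta=2$, then $\lambda=\Theta(d^{5/2})$, $\ \mathbb P(\underline g>s/\lambda)\to e^{-s}$, and $\mathbb EJ\le Cd^2$.*

It is asked in [MV] whether their analysis extends to real noise. By Corollary 2.4, both of the path estimates described in Section 1 then fail with probability tending to one, so discarding a rare event cannot restore them. This does not mean that the real mechanism is inaccurate: good error bounds for it are known by other methods [TVV].

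For $\beta=1$, choose unit eigenvectors $u_i(t)$ continuously on $[t_0,T]$, and set
$$J_k:=\int_{t_0}^T\sum_{i\le k<j}\frac{dt}{\gamma_{ij}^2},\qquad \Theta_k:=\int_{t_0}^T\langle u_{k+1},du_k\rangle.$$
Here $J_k$ is the quadratic variation, in Frobenius norm, of the projection onto the top $k$ eigenvectors. The variable $\Theta_k$ is the net angle through which $u_k$ turns toward $u_{k+1}$.

**Corollary 2.5 (Motion of the eigenvectors).** *If $\beta=1$ and $\lambda_k\ge d/K$, then $2J_k/\lambda_k^2\Rightarrow\mathsf Z^{-2}$, and $2\Theta_k/\lambda_k$ converges to the standard Cauchy law.*

For $d=2$, the traceless part of $\Phi$ is a planar Brownian motion, and Spitzer's theorem [Sp] gives a Cauchy law as $T\to\infty$. In Corollary 2.5 the time is fixed, and the dimension plays the role of $\log T$.

## 3 Preliminaries

### 3.1 Dyson Brownian motion

The diagonal entries of $B(t)$ have variance $t$, and each real component of an off-diagonal entry has variance $t/2$. (The noise process of [MV] is $B(4t)$.) Almost surely the eigenvalues are distinct at all positive times, and
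$$d\gamma_i=db_i+\frac\beta2F_i\,dt,\qquad F_i:=\sum_{j\ne i}\frac1{\gamma_{ij}},$$
where the $b_i$ are independent standard Brownian motions [AGZ, Section 4.3]. Subtracting consecutive equations gives
$$dg_k=db_k-db_{k+1}+\Big(\frac\beta{g_k}-g_k^\beta R_k\Big)dt. \tag{2}$$

For $\beta=1$, the eigenvectors satisfy [BY, Theorem 2.3]
$$du_i=\sum_{j\ne i}\frac{u_j\,dW_{ij}}{\sqrt2\,\gamma_{ij}}-\frac14\sum_{j\ne i}\frac{u_i\,dt}{\gamma_{ij}^2}. \tag{3}$$
The $W_{ij}=W_{ji}$, $i<j$, are standard Brownian motions, independent of each other and of the eigenvalues.

Let $h(\gamma):=\prod_{i<j}\gamma_{ij}$. For $M=0$, the density of $\gamma(1)$ on the ordered cone is proportional to $h^\beta e^{-|\gamma|^2/2}$. The polynomial $h$ is harmonic and $F=\nabla\log h$. Hence
$$|F|^2=-\Delta\log h=\sum_{i\ne j}\gamma_{ij}^{-2}. \tag{4}$$

### 3.2 Comparison and universality of gaps

The next lemma is the only result of [MV] that we use. Tsai [Ts] proved earlier comparison results for gap processes.

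**Lemma 3.1 (Gap comparison; [MV, Lemma 4.2]).** *Suppose that each consecutive eigenvalue gap of $M$ is at least the corresponding gap of $M'$. Then the eigenvalue processes of $M+B(t)$ and $M'+B(t)$ can be coupled so that the same inequalities hold for all $t$.*

The following result is needed only for the first formula of Theorem 2.3(iv).

**Lemma 3.2 (Single-gap universality; [EY, Theorem 2.3]).** *Let $M=0$ and $t=1$. Fix $\alpha>0$, $n\geq1$ and $O\in C^1_c(\mathbb R^n)$. Then the values of*
$$\mathbb E\,O\Big(\sqrt{d(1-x_k^2)}\,(\gamma_{k,k+1},\dots,\gamma_{k,k+n})\Big)$$
*at any two indices $k\in[\alpha d,(1-\alpha)d]$ differ by $o(1)$, uniformly.*

### 3.3 Log-concave variables

A nonzero linear functional of a vector with log-concave density has a log-concave density. If $Z\ge0$ has a log-concave density and mean $1$, then $s\mapsto\mathbb P(Z\ge s)$ is log-concave and $\mathbb P(Z\ge1)\ge1/e$ [LV, Section 5].

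It follows that $\mathbb P(Z\ge s)\ge e^{-s}$ for $s\le1$. Since $\mathbb P(Z\ge2)\le\frac12$, it also follows that $\mathbb P(Z\ge s)\le2^{-s/2}$ for $s\ge2$. Therefore
$$\mathbb P(Z<s)\le s\quad(s>0),\qquad \mathbb EZ^q\le C\quad(-\tfrac34\le q\le9). \tag{5}$$

## 4 Overview of proofs

### 4.1 From near-collisions to falls of a Brownian motion

Take $\beta=1$. By (2), the process $\log g_k+\int R_k\,dt$ is a local martingale with quadratic variation $2\int g_k^{-2}dt$. At a typical time, $\log g_k$ is of order $\log d$, while the increasing term is of order $d$. So $\int R_k\,dt$ is nearly the running maximum of the local martingale, and a near-collision is a deep fall below that maximum.

Run a Brownian motion until its maximum reaches $\lambda_k$. This takes a time distributed as $\lambda_k^2/\mathsf Z^2$, and the probability that it never falls by $\ell$ is $e^{-\lambda_k/\ell}$ [Ta]. These are the laws in Theorems 2.1 and 2.2.

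To treat all gaps together, we multiply approximate versions of Kennedy's martingales [Ke], one for each gap. The errors are controlled by the following estimate.

**Lemma 4.1 (Joint inverse moments).** *Let $S$ be a set of at most three pairs $(i,j)$ with $i<j$, and let $0\le e_{ij}\le\beta+\frac14$. For every $M$ and every $t\in[t_0,T]$,*
$$\mathbb E\prod_{(i,j)\in S}\Big(\frac{j-i}{\sqrt d\,\gamma_{ij}(t)}\Big)^{e_{ij}}\le C.$$

This is a level repulsion estimate, in the spirit of those in [EY] and [MV, Theorem 2.4]. We need it without logarithmic losses, and prove it in Section 6.

If the index $l$ is at distance $n$ from $\{k,k+1\}$, the lemma bounds the $L^{5/4}$ norm of the $l$'th term of $R_k$ by $CN/n^2$. Also, $\gamma_{ij}^2\ge\gamma_{ij}\gamma_{i,j-1}$ when $j\ge i+2$. Hence
$$\|R_k\|_{L^{5/4}}\le CN,\qquad \mathbb E(g_kg_{k+1})^{-\beta}\le Cd^\beta,\qquad \mathbb E\gamma_{ij}^{-2\beta}\le\frac{Cd^\beta}{(j-i)^{2\beta}}\quad(j\ge i+2). \tag{6}$$

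### 4.2 Averaging the pressure over time

At a fixed time, $R_k$ fluctuates on the scale of its mean. The main difficulty is to show that its time integral does not.

**Proposition 4.2 (Law of large numbers for the pressure).** *Uniformly in $M$ and $k$,*
$$\mathbb E\Big|\int_{t_0}^TR_k\,dt-\lambda_k\Big|=o(N).$$

Relaxation results such as [EY, LY] assume rigidity or regularity of the spectrum, which an arbitrary $M$ need not have. We instead bound the gradient of an expected gap statistic with respect to the initial eigenvalues. Gaussian smoothing controls the part of this gradient that oscillates rapidly along the spectrum. Lemma 3.1 compares the slowly varying part with a dilation of the spectrum, whose effect is known from Brownian scaling. The details are in Section 7.

## 5 Closest approaches and gap integrals: Proofs of Theorems 2.1 and 2.2

### 5.1 A change of scale

Set $Y_k:=y(g_k)<0$, where
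$$y(g):=\log\frac g{\sqrt{1+g^2}}\quad(\beta=1),\qquad y(g):=-\frac1g\quad(\beta=2).$$
In both cases $0<y'(g)\le g^{-\beta}$. By (2) and Itô's formula,
$$dY_k=y'(g_k)(db_k-db_{k+1})-Q_k\,dt, \tag{7}$$
where
$$Q_k=\frac{R_k}{1+g_k^2}+\frac2{(1+g_k^2)^2}\quad(\beta=1),\qquad Q_k=R_k\quad(\beta=2).$$

We claim that, for $t\in[t_0,T]$,
$$\mathbb E|Y_k|\le C\sqrt d,\qquad \mathbb E|Q_k-R_k|\le C\sqrt d\log d,\qquad \mathbb E\big[|Y_k|Q_k\big]\le Cd^\beta\log d. \tag{8}$$
The first bound follows from $|Y_k|\le1/g_k$ and Lemma 4.1. For $\beta=2$, the second is trivial, and the third is Lemma 4.1 applied to each term of $R_k/g_k$.

For $\beta=1$, the second bound follows from Lemma 4.1 and
$$|Q_k-R_k|\le2+g_kR_k\le2+\sum_{l\ne k,k+1}\frac1{\min(|\gamma_{kl}|,|\gamma_{k+1,l}|)}.$$
Moreover, $|Y_k|\le\log(1+1/g_k)$ and $\mathbb Eg_k^{-1}\le C\sqrt d$ give $\|Y_k\|_{L^5}\le C\log d$. Hölder's inequality and (6) then give the third bound.

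### 5.2 A product of approximate martingales

Given $\ell_k\in(0,\infty]$ and $\theta_k\ge0$, put
$$a_k:=\theta_k\coth(\theta_k\ell_k),\qquad \varphi_k(z):=\frac{\sinh(\theta_k(z+\ell_k))}{\sinh(\theta_k\ell_k)}\quad(-\ell_k\le z\le0).$$
Boundary cases are defined as limits. If $\theta_k=0$, then $a_k=1/\ell_k$ and $\varphi_k(z)=1+a_kz$. If $\ell_k=\infty$, then $a_k=\theta_k$ and $\varphi_k(z)=e^{\theta_kz}$. We set $\varphi_k=0$ below $-\ell_k$.

**Proposition 5.1 (Joint transform).** *Uniformly in $M$ and in parameters with $\sum_ka_k\le K/N$,*
$$\mathbb E\Big[\mathbb 1\Big\{\min_{[t_0,T]}Y_k>-\ell_k\ \ \forall k\Big\}\exp\Big(-\sum_k\theta_k^2\int_{t_0}^Ty'(g_k)^2dt\Big)\Big]=e^{-\sum_ka_k\lambda_k}+o(1).$$

*Proof.* On $[-\ell_k,0]$ the function $\varphi_k$ is nondecreasing and convex, and $\varphi_k''=\theta_k^2\varphi_k$. Also $\varphi_k(0)=1$ and $\varphi_k'(0)=a_k\ge\theta_k$. So on this interval
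$$0\le\varphi_k\le1,\qquad0\le\varphi_k'\le a_k,\qquad1-\varphi_k(z)\le a_k|z|,\qquad|a_k\varphi_k(z)-\varphi_k'(z)|\le a_k^2|z|. \tag{9}$$
The last inequality holds because both terms lie in $[a_k-a_k^2|z|,\,a_k]$. The third remains true below $-\ell_k$.

Let $\Lambda(t):=\sum_ka_k\int_{t_0}^tQ_k$, which is nondecreasing, and let $m:=\sum_ka_k\lambda_k$. By (6), $m\le C$. By Proposition 4.2 and (8),
$$\mathbb E|\Lambda(T)-m|=o(1). \tag{10}$$
By (8) and (9), at each fixed $t\in[t_0,T]$,
$$\mathbb E\Big[1-\prod_k\varphi_k(Y_k(t))\Big]\le\sum_ka_k\,\mathbb E|Y_k(t)|=o(1). \tag{11}$$

Define
$$\Pi(t):=\exp\Big(\Lambda(t)-\sum_k\theta_k^2\int_{t_0}^ty'(g_k)^2\Big)\prod_k\varphi_k(Y_k(t)).$$
Let $t_*$ be the first time in $[t_0,T]$ at which some $Y_k\le-\ell_k$ or $\Lambda\ge m+1$. If there is none, let $t_*=T$. Then $0\le\Pi\le e^{m+1}$ on $[t_0,t_*]$.

Apply Itô's formula using (7). The terms containing $\varphi_k''$ cancel those produced by $\theta_k^2\int y'(g_k)^2$. The only nonzero covariations between different gaps are $d[Y_k,Y_{k+1}]=-y'(g_k)y'(g_{k+1})\,dt$. Before $t_*$, the absolute value of the drift of $\Pi$ is therefore at most
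$$e^{m+1}\sum_k\Big(|a_k\varphi_k-\varphi_k'|\,Q_k+\frac{\varphi_k'\varphi_{k+1}'}{(g_kg_{k+1})^\beta}\Big)\le C\sum_k\Big(a_k^2|Y_k|Q_k+\frac{a_ka_{k+1}}{(g_kg_{k+1})^\beta}\Big).$$
By (6) and (8), the expectation of the right side is at most $CN^{-2}d^\beta\log d=C(\log d)/d$.

The stopped process is bounded and its drift has integrable total variation, so its local martingale part is a martingale. Together with (11), this gives
$$\mathbb E\,\Pi(t_*)=\mathbb E\,\Pi(t_0)+o(1)=1+o(1).$$

Let $\Xi\in[0,1]$ be the variable inside the expectation in the proposition. By (10), the event $\{\Lambda(T)<m+1\}$ has probability $1-o(1)$. On this event
$$\Pi(t_*)=\Xi\,e^{\Lambda(T)}\prod_k\varphi_k(Y_k(T)),$$
where both sides vanish if some $Y_k$ reaches $-\ell_k$. Since $\Pi(t_*)$ is bounded, (10) and (11) imply $\mathbb E|\Pi(t_*)-e^m\Xi|=o(1)$. Hence $\mathbb E\,\Xi=e^{-m}+o(1)$. ∎

### 5.3 Completing the proofs

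*Proof of Theorem 2.1.* Take $\theta_k=0$ and $\ell_k=-y(r_k)$. For $\beta=2$ this gives $a_k=r_k$. For $\beta=1$ we have $0\le\ell_k-\log(1/r_k)\le1$ whenever $r_k>0$. Since $\kappa_1(r_k)\le K/d$, it follows that $(1-K/d)\kappa_1(r_k)\le a_k\le\kappa_1(r_k)$. Now apply Proposition 5.1 and the bound $\lambda_k\le CN$ from (6). ∎

*Proof of Theorem 2.2.* Take $\ell_k=\infty$, so that $a_k=\theta_k$. We have
$$g^{-2}-y'(g)^2=\frac{2+g^2}{(1+g^2)^2}\in(0,2].$$
So replacing $\int y'(g_k)^2dt$ by $I_k$ in Proposition 5.1 changes the exponent by $O(d^{-2})$. ∎

## 6 Inverse moments of the gaps: Proof of Lemma 4.1

The product in the lemma is nonincreasing in every gap. By Lemma 3.1 and scaling, we may take $M=0$ and $t=1$.

**Step 1: Every gap has mean at least $c/\sqrt d$.** For $0\le m\le d$, apply Lemma 3.1 in dimension $2d$ to the matrices $\mathrm{diag}(L\,\mathrm{Id}_m,\,0_d,\,-L\,\mathrm{Id}_{d-m})$ and $0$. As $L\to\infty$, eigenvalues $m+1,\dots,m+d$ of the first perturbed matrix converge to those of its middle $d\times d$ block. That block is distributed as the $d$-dimensional $B(1)$.

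Thus, with superscripts denoting dimension, $g_k^{(d)}$ stochastically dominates $g_{k+m}^{(2d)}$. Summing over $m$,
$$(d+1)\,\mathbb Eg_k^{(d)}\ge\mathbb E\big[\gamma_k^{(2d)}-\gamma_{k+d+1}^{(2d)}\big]\ge c\sqrt d.$$
The last inequality follows from the semicircle law, because this interval contains more than half of the $2d$ eigenvalues. In particular, $z_{ij}:=\sqrt d\,\gamma_{ij}/(j-i)$ satisfies $\mathbb Ez_{ij}\ge c$.

**Step 2: Removing the repulsion between the pairs in $S$.** Let $\nu$ be the probability measure on the ordered cone with density proportional to
$$e^{-|\gamma|^2/2}\prod_{i<j,\ (i,j)\notin S}\gamma_{ij}^\beta.$$
This density is log-concave. For $(i,j)\in S$, put $m_{ij}:=\mathbb E_\nu z_{ij}$ and $Z_{ij}:=z_{ij}/m_{ij}$. Under $\nu$, each $Z_{ij}$ satisfies (5).

The law of $\gamma$ has density $\prod_SZ_{ij}^\beta\big/\mathbb E_\nu\prod_SZ_{ij}^\beta$ with respect to $\nu$. By (5), with $\nu$-probability at least $\frac12$ all the $Z_{ij}$ are at least $\frac16$. So the denominator is at least $c$. Since $\beta-e_{ij}\ge-\frac14$, Hölder's inequality with three factors and (5) give
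$$\mathbb E\prod_SZ_{ij}^{-e_{ij}}\le C\,\mathbb E_\nu\prod_SZ_{ij}^{\beta-e_{ij}}\le C.$$
In the same way $\mathbb EZ_{ij}\le C$, and so $m_{ij}\ge c\,\mathbb Ez_{ij}\ge c$ by Step 1. Substituting $z_{ij}=m_{ij}Z_{ij}$ proves the lemma. ∎

## 7 Averaging the pressure: Proof of Proposition 4.2

Call $\psi:[0,\infty)^2\to[0,\infty)$ *admissible* if it is $C^1$, compactly supported, and nonincreasing in each variable. For such a $\psi$ and indices $i<j<l$, define functions of a matrix $X$ by
$$f(X):=\psi\big(\sqrt d\,\gamma_{ij}(X),\sqrt d\,\gamma_{jl}(X)\big),\qquad f_\tau(X):=\mathbb Ef(X+B(\tau)).$$
The function $f$ is bounded and Lipschitz, and $f_\tau$ is smooth. Both are invariant under conjugation.

### 7.1 Gap statistics are insensitive to the initial matrix

**Lemma 7.1 (Gradient bound).** *Let $0<\tau_0<T$. For every $X$ with distinct eigenvalues,*
$$\int_{\tau_0}^T\|\nabla f_\tau(X)\|_F^2\,d\tau\le C\,d^{-1/8}\log^2d,$$
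*where $C$ depends only on $\psi$, $\tau_0$ and $T$.*

*Proof.* We may take $X=\mathrm{diag}(\sigma)$ with $\sigma_1>\dots>\sigma_d$. Invariance under conjugation by diagonal sign matrices shows that $\nabla f_\tau(X)=\mathrm{diag}(w)$ for some vector $w=w(\tau)$.

Write $\hat X:=X+B(\tau)$, with eigenvalues $\gamma_n$ and unit eigenvectors $u_n$. Almost surely,
$$\nabla f(\hat X)=\sum_{n\in\{i,j,l\}}c_nu_nu_n^*,\qquad\text{and so}\qquad w_p=\mathbb E\sum_{n\in\{i,j,l\}}c_n|u_n(p)|^2. \tag{12}$$
Here $|c_n|\le C\sqrt d$. The $c_n$ vanish outside the event $A:=\{\gamma_{il}\le\rho\}$, where $\rho=C/\sqrt d$.

**Step 1: Smoothness.** Let $G:=B(1)$. Gaussian integration by parts gives
$$\nabla f_\tau(X)=\tau^{-1/2}\,\mathbb E\big[f(X+\sqrt\tau G)\,G\big],\qquad \nabla^2f_\tau(X)=\tau^{-1}\,\mathbb E\big[f(X+\sqrt\tau G)(G\otimes G-\mathrm{Id})\big].$$
By Bessel's inequality, both have Hilbert–Schmidt norm at most $C$, in every dimension.

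By second-order perturbation of eigenvalues, the second derivative of $f_\tau$ at $X$ in the direction $(e_pe_q^\top+e_qe_p^\top)/\sqrt2$ is $(w_p-w_q)/(\sigma_p-\sigma_q)$. These directions are orthonormal, so
$$|w|\le C,\qquad\sum_{p\ne q}\frac{(w_p-w_q)^2}{(\sigma_p-\sigma_q)^2}\le C. \tag{13}$$

**Step 2: The coordinates of $w$ are small.** We use the minor argument of [ESY]. Fix $p$, and delete the $p$'th row and column of $\hat X$. Let $\eta_1\ge\dots\ge\eta_{d-1}$ be the eigenvalues of this minor. Let $\xi_m$ and $u_{n,m}'$ be the coordinates, in its eigenbasis, of the $p$'th column of $\hat X$ and of $u_n$, each with the $p$'th entry removed.

The eigenvector equation gives $\xi_mu_n(p)=(\gamma_n-\eta_m)u'_{n,m}$. Since $l\ge i+2$, interlacing places $\eta_i$ and $\eta_{i+1}$ in $[\gamma_l,\gamma_i]$. So on $A$, for $n\in\{i,j,l\}$,
$$|u_n(p)|^2\le\min\Big(1,\frac{\rho^2}{|\xi_i|^2+|\xi_{i+1}|^2}\Big).$$
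Because $X$ is diagonal, the deleted column is a centered isotropic Gaussian vector independent of the minor. The denominator therefore stochastically dominates an exponential variable of mean $\tau$, and the right side has mean at most $C(\log d)/d$. By (12),
$$\max_p|w_p|\le\zeta:=C\,d^{-1/2}\log d. \tag{14}$$

Next, on $A$, Weyl's inequality gives $\|(X-\sigma_j)u_n\|\le\rho+2\|B(\tau)\|_2$. Since $\mathbb E\|B(\tau)\|_2^2\le Cd$, (12) also gives
$$\sum_p|w_p|(\sigma_p-\sigma_j)^2\le Cd^{3/2}. \tag{15}$$

**Step 3: The slowly varying part.** For $z\in\mathbb R$ define
$$n(z):=\sum_qe^{-|z-\sigma_q|},\qquad v(z):=\frac1{n(z)}\sum_qe^{-|z-\sigma_q|}w_q,$$
and put $v_p:=v(\sigma_p)$. By (14), $|v(z)|\le\zeta$ and $v$ is $2\zeta$-Lipschitz.

The function $f_\tau(\mathrm{diag}(\sigma))$ depends only on the gaps of $\sigma$, so $\sum_pw_p=0$. By Lemma 3.1 it is nonincreasing in each gap, so $\omega_m:=-(w_1+\dots+w_m)\ge0$. Summing by parts twice,
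$$\Big|\sum_pw_pv_p\Big|=\Big|\sum_{m<d}\omega_m(v_m-v_{m+1})\Big|\le2\zeta\sum_{m<d}\omega_m(\sigma_m-\sigma_{m+1})=-2\zeta\,\langle w,\sigma\rangle.$$

Using $X=\hat X-B(\tau)$ and Brownian scaling,
$$-\langle w,\sigma\rangle=\mathbb E\langle\nabla f(\hat X),B(\tau)\rangle-\mathbb E\langle\nabla f(\hat X),\hat X\rangle=2\tau\,\partial_\tau f_\tau(X)-\mathbb E\langle\nabla f(\hat X),\hat X\rangle.$$
The last inner product is a value of the bounded function $s_1\partial_1\psi+s_2\partial_2\psi$. The $\tau$-integral of $2\tau\,\partial_\tau f_\tau(X)$ is bounded, by integration by parts. Therefore
$$\int_{\tau_0}^T\Big|\sum_pw_pv_p\Big|\,d\tau\le C\zeta. \tag{16}$$

**Step 4: The remainder.** We bound $\sum_p|w_p(w_p-v_p)|$ by dividing the indices into three groups.

*(a) Indices with $n(\sigma_p)\ge d^{1/4}$.* Jensen's inequality and $e^{-|z|}\le z^{-2}$ give
$$(w_p-v_p)^2\le d^{-1/4}\sum_{q\ne p}\frac{(w_p-w_q)^2}{(\sigma_p-\sigma_q)^2}.$$
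By (13) and Cauchy–Schwarz, this group contributes at most $Cd^{-1/8}$.

*(b) Other indices with $|\sigma_p-\sigma_j|\le d^{5/8}$.* A unit interval containing such a $\sigma_p$ contains at most $e\,d^{1/4}$ eigenvalues of $X$. So this group has at most $Cd^{7/8}$ members. It contributes at most $C\zeta^2d^{7/8}\le Cd^{-1/8}\log^2d$.

*(c) The remaining indices.* By (15), they contribute at most $2\zeta\cdot Cd^{3/2-5/4}\le Cd^{-1/4}\log d$.

Since $|w|^2=\sum_pw_pv_p+\sum_pw_p(w_p-v_p)$, these bounds and (16) prove the lemma. ∎

### 7.2 Completing the proof

**Admissible statistics.** By the Markov property and the Gaussian Poincaré inequality,
$$\big|\mathrm{Cov}\big(f(\Phi(t)),f(\Phi(t+\tau))\big)\big|\le\|\psi\|_\infty\big(\mathrm{Var}\,f_\tau(\Phi(t))\big)^{1/2}\le\|\psi\|_\infty\big(t\,\mathbb E\|\nabla f_\tau(\Phi(t))\|_F^2\big)^{1/2}.$$
We integrate over $t$ and $\tau$. For $\tau\ge\tau_0$ we use Cauchy–Schwarz and Lemma 7.1. For $\tau<\tau_0$ we bound the covariance by $\|\psi\|_\infty^2$. This gives
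$$\mathrm{Var}\int_{t_0}^Tf(\Phi(t))\,dt\le2T\|\psi\|_\infty^2\,\tau_0+C(\psi,\tau_0,T)\,d^{-1/16}\log d. \tag{17}$$
As $\tau_0$ is arbitrary, the variance tends to zero, uniformly in $M,i,j,l$.

**Truncating the pressure.** The $l$'th term of $R_k$ equals $\frac\beta2NH(s_1,s_2)$, where
$$H(s_1,s_2):=\frac1{s_1^{\beta-1}s_2(s_1+s_2)},\qquad s_1=\sqrt d\,g_k,\qquad s_2=\sqrt d\,\min(|\gamma_{kl}|,|\gamma_{k+1,l}|).$$
The variables $s_1,s_2$ are, in some order, the two successive rescaled differences within the triple $\gamma_k,\gamma_{k+1},\gamma_l$.

For $L\ge1$, the function
$$\psi_L:=\frac{\big(1-(s_1+s_2)/L\big)_+^2}{1/H+1/L}$$
is admissible, and it satisfies
$$0\le H-\psi_L\le L^{-1/4}H^{5/4}+2L^{-1}(s_1+s_2)H.$$
Lemma 4.1 gives $\mathbb E[H-\psi_L]\le CL^{-1/4}$.

Discard the terms with $l$ at distance more than $n_0$ from $\{k,k+1\}$, and replace $H$ by $\psi_L$ in the others. This changes $R_k/N$ in $L^1$ by at most
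$$C/n_0+Cn_0L^{-1/4}. \tag{18}$$
Each of the at most $2n_0$ remaining terms satisfies (17). Letting $d\to\infty$, then $L\to\infty$, and then $n_0\to\infty$ proves Proposition 4.2. ∎

## 8 Computing the rates: Proofs of Theorem 2.3 and the corollaries

*Proof of Theorem 2.3.*

**Part (i).** The pressure $R_k$ is nonincreasing in every gap, so Lemma 3.1 and (6) give the first two claims.

For the third, note that $R_k\ge\frac12\gamma_{k,k+2}^{-\beta-1}$ for $k\le d-2$. Also $\sum_k\mathbb E\gamma_{k,k+2}\le4\,\mathbb E\|\Phi(t)\|_2\le C\sqrt d$. Jensen's inequality then gives $\sum_k\mathbb ER_k\ge c\,dN$.

**Part (ii).** The generator of the eigenvalue process is $\mathcal L=\frac12\Delta+\frac\beta2F\cdot\nabla$.

For $\beta=1$, (4) gives $\mathcal L\log h=0$, a computation familiar from proofs of non-collision [RS]. By (2), $\mathcal L\log g_k=-R_k$. Hence
$$\mathcal L\sum_{j\ge i+2}\log\gamma_{ij}=\sum_kR_k.$$

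For $\beta=2$, we have $\mathcal Lu=\Delta(hu)/(2h)$. Let $D_k:=\sum_{i\le k}F_i=\sum_{i\le k<j}1/\gamma_{ij}$. Then $hD_k=\sum_{i\le k}\partial_ih$ is harmonic, so $\mathcal LD_k=0$. By (2), $\mathcal L(1/g_k)=R_k$. Hence
$$\mathcal L\big(D_k-1/g_k\big)=-R_k.$$

In both displays, the function on the left involves only pairs with $j\ge i+2$. By the last bound of (6), its gradient is square integrable over the probability space and $[t_0,T]$. The stochastic integrals in Itô's formula thus have mean zero, which proves (ii).

**Part (iii).** The spectral distribution of $\Phi(t)/\sqrt d$ converges in probability to $\mu_t$ [AGZ, Section 5.4]. We have $\mathbb E\|\Phi(t)\|_2\le C\sqrt d$, and Lemma 4.1 gives
$$\frac1{d^2}\sum_{i<j}\mathbb E\Big(\frac{\sqrt d}{\gamma_{ij}}\Big)^{1/2}\le\frac C{d^2}\sum_{i<j}\Big(\frac d{j-i}\Big)^{1/2}\le C.$$
So the logarithm is uniformly integrable, both at zero and at infinity. It follows that
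$$\frac1{d^2}\sum_{j\ge i+2}\mathbb E\log\frac{\gamma_{ij}(t)}{\sqrt d}\to\frac12\mathcal E(\mu_t).$$
Now apply (ii).

**Part (iv), real case.** For $M=0$, the vector $\gamma(t)$ has the law of $\sqrt t\,\gamma(1)$. So (ii) gives the stated value of $\lambda$, and $\lambda_k=\mathbb ER_k(1)\log(T/t_0)$.

Put $e_k:=\mathbb ER_k(1)/(d(1-x_k^2))$ and fix $\alpha>0$. The pressure is homogeneous of degree $-2$. Thus, for $k\in[\alpha d,(1-\alpha)d]$, we can apply the truncation (18) with $\sqrt d$ replaced by $\sqrt{d(1-x_k^2)}$, at the cost of constants depending on $\alpha$.

Lemma 3.2 applies to each truncated term, since shifting $k$ by a bounded amount changes this scale by a factor $1+o(1)$. Therefore $e_k=e_{\lfloor d/2\rfloor}+o(1)$, uniformly in this range.

The other indices contribute at most $C\alpha d^2$ to $\sum_k\mathbb ER_k(1)=(d-1)(d-2)/4$. Also $d^{-1}\sum_k(1-x_k^2)\to\frac34$. Letting $\alpha\to0$ gives $\frac34e_{\lfloor d/2\rfloor}\to\frac14$, so $e_k\to\frac13$.

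**Part (iv), complex case.** The sum $S_k:=\gamma_1+\dots+\gamma_k$ has drift $D_k$, and $\mathbb ES_k(t)=\sqrt t\,\mathbb ES_k(1)$. Hence $\mathbb ED_k(t)=\mathbb ES_k(1)/(2\sqrt t)$. By (ii) and Lemma 4.1,
$$\lambda_k=\tfrac12\,\mathbb ES_k(1)\,\big(t_0^{-1/2}-T^{-1/2}\big)+O(\sqrt d).$$
The semicircle law, which here has radius $2\sqrt d$, gives
$$\frac{\mathbb ES_k(1)}{d^{3/2}}=\frac4\pi\int_{x_k}^1x\sqrt{1-x^2}\,dx+o(1)=\frac4{3\pi}(1-x_k^2)^{3/2}+o(1).$$
The total rate follows by dominated convergence, using (i) and $\frac2\pi\int_{-1}^1(1-x^2)^2dx=\frac{32}{15\pi}$. ∎

*Proof of Corollary 2.4.* By Theorem 2.3(i), $\lambda=\Theta(dN)$. We may therefore take $\kappa_\beta(r_k)=s/\lambda$ for every $k$ in Theorem 2.1, which gives both laws for $\underline g$. For $\beta=2$, Lemma 4.1 gives $\mathbb E\gamma_{ij}^{-2}\le Cd/(j-i)^2$ for all $i<j$, so $\mathbb EJ\le Cd^2$.

For $\beta=1$, take $\theta_k=\theta/\lambda$ in Theorem 2.2. This gives $2\sum_kI_k/\lambda^2\Rightarrow\mathsf Z^{-2}$. By (6), $\mathbb E|J-2\sum_kI_k|\le Cd^2=o(\lambda^2)$. ∎

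*Proof of Corollary 2.5.* Theorem 2.2 with one nonzero parameter gives $2I_k/\lambda_k^2\Rightarrow\mathsf Z^{-2}$. By (6), $\mathbb E|J_k-I_k|\le Cd\log d=o(\lambda_k^2)$, which proves the first claim.

By (3), given the eigenvalue path, $\Theta_k$ is a centered Gaussian of variance $I_k/2$. So for every real $\theta$, Theorem 2.2 gives
$$\mathbb Ee^{2\mathrm i\theta\Theta_k/\lambda_k}=\mathbb Ee^{-\theta^2I_k/\lambda_k^2}\to e^{-|\theta|}.\qquad∎$$
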